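# Solving Directed Laplacian Systems with Polylogarithmically Many Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a directed Laplacian system can be solved quickly without reading the matrix. Suppose we can multiply vectors by an $n\times n$ directed Laplacian $M$ and by $M^\top$, and we know a bound $\kappa$ on its condition number. We give a randomized algorithm that solves any consistent system in $M$ to relative residual $\epsilon$ using $\log^{O(1)}(n\kappa)\log(1/\epsilon)$ such products and $n$ times as many further operations. The same holds for every row- or column-diagonally-dominant matrix, provided we can also multiply by its positive off-diagonal part and the transpose of that part.

This strengthens the solver of Cohen, Kelner, Peebles, Peng, Rao, Sidford and Vladu. It matches that solver's nearly-linear-time successors up to logarithmic factors, with the number of nonzero entries replaced by the cost of one product. When that cost is nearly linear in $n$, so is our running time, even for dense matrices.

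A second algorithm dispenses with diagonal dominance. If $\|\lambda(M+\lambda I)^{-1}\|_\infty\le C$ for all $\lambda>0$ and a known $C$, it uses $C^{O(1)}2^{O(\sqrt{\log(n\kappa)})}\log(1/\epsilon)$ products with $M$ and $M^\top$, and $n$ times as many further operations. All bounds count exact real arithmetic.

## 1 Introduction

There are two familiar ways to solve a linear system in the Laplacian of a Markov chain. Krylov methods only multiply by the matrix, but their iteration bounds are polynomial in the condition number. Combinatorial solvers depend polylogarithmically on the condition number, but they work on the list of all $m$ edges. This matters for chains given by convolutions, Kronecker products or compositions of simple steps. For such chains $m$ can be $n^2$ while a product costs nearly linear time in $n$.

For general matrices, products alone are not enough. Positive definite systems with polynomial condition number require $\Omega(n)$ of them [BHSW20]. The fast directed Laplacian solvers rely on three things that products do not directly provide:

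- **Individual edges.** Sparsifiers are built by sampling edges, whereas a product aggregates all edges at a vertex.
- **Exact local balance.** Eulerian sparsifiers must preserve degree balance and keep the circulation on long cycles accurate.
- **Explicit coarse graphs.** Each squared graph or Schur complement is written down and sparsified again.

In this paper we give a solver that needs none of these. It reduces a directed system to undirected ones, and it learns preconditioners for those by watching the errors of its own iteration.

### 1.1 Previous Work

#### 1.1.1 Directed Laplacian Systems

Building on [CKPPSV16], Cohen et al. [CKPPRSV17, Theorem 4.1] solve row- or column-diagonally-dominant systems with diagonal $D$ in time
$$\widetilde O\Big(\big(m+n2^{O(\sqrt{\log n\log\log n})}\big)\log^3\frac{\kappa(D)\kappa(M)}{\epsilon}\Big).$$
Nearly linear time was reached in [CKKPPRS18], and the logarithmic factors were reduced in [PS22, JSSTZ24]. Sparser Eulerian sparsifiers appear in [PSZZ26], and a deterministic almost-linear-time solver in [KMP22]. All of these read the entries of the matrix.

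Our use of decreasing shifts to find a diagonal scaling follows [CKPPSV16, AJSS19]. The symmetric matrix in Section 4.2 is a resolvent analogue of the sum of symmetrized Schur complements in [CKKPPRS18]. Its analysis is in the spirit of Kato's comparison of fractional powers of an operator and its adjoint [Kat61].

#### 1.1.2 Preconditioning from Products

The closest result we know is the matrix dictionary recovery framework of Jambulapati et al. [JLMSST23]. It preconditions a *symmetric* Laplacian using polylogarithmically many products. It optimizes over all possible edges and takes $\widetilde O(n^2)$ time. We know of no earlier polylogarithmic bound on products for directed Laplacians. We also know of none with $\widetilde O(n)$ additional time for undirected Laplacians.

Building coarse spaces from the errors of the current solver is the idea of adaptive and bootstrap algebraic multigrid [BFMMMR04, BBKL11, DV13]. We give a version with a worst-case guarantee. Its corrections have the multilevel form of [BPX90], and its use of Lipschitz functions of an embedding is related to [LOT14].

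### 1.2 Our Results

Let $\mathcal T_{\rm mv}\ge n$ be the cost of one product. Below, $\widetilde O$ hides factors polylogarithmic in $n$ and $\kappa$.

- **Directed Laplacian systems** (Theorem 4.1). We solve them in time $\widetilde O(\mathcal T_{\rm mv}\log(1/\epsilon))$. The result covers all row- or column-diagonally-dominant matrices if products with the positive off-diagonal part and its transpose are also available. For a stored matrix they are, so we recover the nearly-linear bound $\widetilde O((m+n)\log(1/\epsilon))$.
- **Stationary distributions** (Corollary 4.7). For an irreducible chain, $\widetilde O(\log^2(1/\epsilon))$ products with the transition matrix and its transpose suffice.
- **Beyond diagonal dominance** (Theorem 5.1). We solve systems whose scaled resolvents are bounded by $C$ in the $\ell_\infty$ or $\ell_1$ norm, with overhead $C^{O(1)}2^{O(\sqrt{\log(n\kappa)})}$. This includes $I-A$ whenever all powers of $A$ have $\ell_\infty$ norm at most $C$.

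For example, if the adjacency matrix is a nonnegative Toeplitz matrix with arbitrarily rescaled rows and columns, the first result gives time $\widetilde O(n\log(1/\epsilon))$, although $m$ may be $n^2$. For a stored sparse matrix we do not improve the best known logarithmic factors. We do not analyze bit complexity.

### 1.3 Paper Overview

Section 2 gives definitions and an overview. Section 3 constructs the undirected preconditioner. Section 4 proves the main theorem. Section 5 treats the larger class, using a sampling result proved in Appendix A.

## 2 Preliminaries

### 2.1 Notation

**Matrices.** We write $|X|$ for the entrywise absolute value, $X^+$ for the pseudoinverse, $\kappa(X)=\|X\|_2\|X^+\|_2$, and $U_X=(X+X^\top)/2$. Vector inequalities are entrywise, and $\preceq$ is the semidefinite order. For positive definite $H$, let $\|x\|_H^2=x^\top Hx$. The Frobenius norm is $\|\cdot\|_{\rm Fr}$.

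We use the Schur test in two forms. First, $\|X\|_2^2\le\|X\|_1\|X\|_\infty$. Second, $\|X\|_2\le\beta$ if $|X|w\le\beta w$ and $|X|^\top w\le\beta w$ for some $w>0$.

**Model.** A *product* is one multiplication of a vector by the input matrix or its transpose. Real arithmetic, comparisons, rounding, and drawing a standard random variable cost one operation each.

As in [CKPPRSV17], an *implicit matrix* is a routine that applies a fixed linear map. Ours are sums and products of stored sparse matrices and the input matrix, so their transposes can be applied at the same cost.

The failure probability is $\delta\le1/2$. From now on, $\widetilde O$ hides factors polylogarithmic in $n$, $1/\delta$, and whichever of $\kappa,1/\mu,1/\lambda$ occur in the statement. We divide $\delta$ among the randomized steps without further comment.

**Sketches.** We use two standard facts.

**Fact 2.1** ([JL84], Gaussian form). Fix $n+1$ row vectors in $\mathbb R^n$. Multiply them by an $n\times k$ matrix with independent $N(0,1/k)$ entries. With probability $1-n^2e^{-\Omega(k)}$, all pairwise distances are preserved within a factor of 2.

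**Fact 2.2** ([Ind06]). Let $X$ have $N$ rows and let $v\ge0$. With $O(\log(N/\delta))$ multiplications by $X$ we can find $d$ such that $|X|v\le d\le4|X|v$ with probability $1-\delta$.

*Proof.* Multiply the entries of $v$ by independent standard Cauchy variables and apply $X$. Coordinate $i$ is distributed as $(|X|v)_i$ times a standard Cauchy variable. The absolute value of such a variable is below $1/2$ with probability less than $0.3$, and above 2 with probability less than $0.3$. Return twice the median absolute value over independent trials. ∎

### 2.2 Directed Laplacians and Stable Matrices

A matrix $M$ is *row-dominant* if $M_{ii}\ge\sum_{j\ne i}|M_{ij}|$ for all $i$. It is *dominant* if $M$ or $M^\top$ is row-dominant. A *Z-matrix* has nonpositive off-diagonal entries. A *directed Laplacian* is a Z-matrix with zero column sums, so it is dominant. An *SDDM matrix* is a positive definite symmetric dominant Z-matrix.

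For $s>0$ write
$$R_s=(M+sI)^{-1},\qquad W_s=sR_s .$$

**Definition 2.3.** A matrix $M$ is *$(C,\omega)$-stable* if there are $p\in\{1,\infty\}$ and a positive diagonal $S$ with $\kappa(S)\le\omega$ such that, for every $s>0$, $W_s$ exists and
$$\|W_s\|_*:=\|SW_sS^{-1}\|_p\le C .$$

Our algorithms are given $C\ge1$ and $\omega$, but not $S$. For every $X$ we have $\|\,|X|\,\|_*=\|X\|_*$, and the norms $\|X\|_*$ and $\|X\|_2$ are within a factor $\omega\sqrt n$ of each other.

Dominant matrices are $(1,1)$-stable. Indeed, if $M$ is row-dominant, a largest coordinate of $x$ shows that $\|(M+sI)x\|_\infty\ge s\|x\|_\infty$. The other case follows by transposing.

If $M$ is a dominant Z-matrix with $\|M\|_2\le1$, then $I-M$ is entrywise nonnegative and has $p$-norm at most 1. Hence $R_s=\sum_{t\ge0}(1+s)^{-t-1}(I-M)^t$ is entrywise nonnegative.

### 2.3 Overview of Approach

**Undirected preconditioning.** Let $E$ be the error operator of the current iterative solver. We regard its rows as points, one per vertex, and project them to logarithmic dimension. On grids of all scales in that space we place piecewise linear hat functions. The hats reconstruct $E$ with small coefficients, and they have small energy because they are Lipschitz. Relaxing along them therefore removes an inverse polylogarithmic fraction of the energy of $E$.

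**Symmetrization.** The symmetric part of a directed Laplacian is a poor preconditioner for it. We show that the symmetric part of a certain sum of its resolvents is a good one. That matrix is dense, but we only need products with it.

**Linear system solving.** We decrease a shift $\lambda$ geometrically. The solvers for larger shifts supply the required resolvents. They are used to build the next solver, but the new solver does not call them, so costs do not compound.

## 3 Preconditioning Undirected Laplacians

**Theorem 3.1.** Let $L$ be an SDDM matrix with $\mu I\preceq L\preceq I$, where $\mu$ is given. Using $\widetilde O(1)$ products with $L$ and $\widetilde O(n)$ operations, we can compute a number $\tau=\widetilde O(1)$ and a matrix $\Psi$ with $\widetilde O(n)$ nonzero entries such that, with probability $1-\delta$,
$$\frac1{4\tau}L^{-1}\preceq\Psi\Psi^\top\preceq\tau L^{-1}.$$

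Add a ground vertex $0$. Put $w_{ij}=-L_{ij}$ for $1\le i<j\le n$ and $w_{0j}=(L\mathbf 1)_j$. These weights are nonnegative. For a matrix $X$ with rows $X_1,\dots,X_n$, set $X_0=0$ and define its *energy* by
$$\mathcal E(X)=\operatorname{tr}(X^\top LX)=\sum_{0\le i<j\le n}w_{ij}\|X_i-X_j\|_2^2 .$$

### 3.1 Interpolation Facts

For $a\in\mathbb Z^k$ and $y\in\mathbb R^k$, define
$$\phi_a(y)=\Pr_{\theta\sim U[0,1)}\big[\lfloor y+\theta\mathbf 1\rfloor=a\big].$$
These are the hat functions of the Freudenthal triangulation.

**Lemma 3.2.**

1. The values $\phi_a(y)$ sum to 1, and at most $k+1$ of them are nonzero. They can be found by sorting. If $\phi_a(y)>0$ then $\|y-a\|_\infty<1$. Also $\phi_0(0)=1$.
2. $\sum_a|\phi_a(y)-\phi_a(y')|\le2\|y-y'\|_1$.
3. $\phi_b(y/2)=\sum_a\phi_a(y)\phi_b(a/2)$.

*Proof.* As $\theta$ runs over $[0,1)$, each coordinate of $\lfloor y+\theta\mathbf 1\rfloor$ changes at most once. This gives part 1.

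For part 2, use the same $\theta$ for both points. The rounded values differ in coordinate $c$ with probability at most $|y_c-y_c'|$.

For part 3, write $2\theta=\xi+\theta'$, where $\xi\in\{0,1\}$ and $\theta'\in[0,1)$ are independent and uniform. Then
$$\lfloor y/2+\theta\mathbf 1\rfloor=\big\lfloor(\lfloor y+\theta'\mathbf 1\rfloor+\xi\mathbf 1)/2\big\rfloor .$$
For integral $y=a$, this shows $\phi_b(a/2)=\Pr_\xi[\lfloor(a+\xi\mathbf 1)/2\rfloor=b]$. For general $y$, condition on $\lfloor y+\theta'\mathbf 1\rfloor$. ∎

### 3.2 Computing One Correction

Fix $k=\lceil c\log(n/(\mu\delta))\rceil$ for a large constant $c$, and $s=\lceil\log_4(256nk/\mu)\rceil$.

> **Correction$(L,E)$**, for an implicit $n\times n$ matrix $E$.
>
> 1. Compute $Y=EG$, where $G$ is a fresh Gaussian matrix as in Fact 2.1. If $Y=0$, return $0$.
> 2. For $\ell=0,\dots,s$, let $h_\ell=2^{\ell-s}\max_i\|Y_i\|_2$. Form the matrix $(\Phi_\ell)_{ia}=\phi_a(Y_i/h_\ell)$, keeping only the nonzero columns with $a\ne0$.
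> 3. Let $K_\ell=\Phi_\ell^\top L\Phi_\ell$. By Fact 2.2, find $d_\ell$ with $|K_\ell|\mathbf 1\le d_\ell\le4|K_\ell|\mathbf 1$. Put $D_\ell=\operatorname{diag}(d_\ell)$.
> 4. Return $\Delta=\frac1{s+1}\sum_\ell\Phi_\ell D_\ell^{-1}\Phi_\ell^\top$ in factored form.

Each $\Phi_\ell$ has at most $n(k+1)$ nonzero entries, and its columns are identified by sorting. A multiplication by $K_\ell$ takes one product with $L$. The entries of $d_\ell$ are positive because $L$ is positive definite.

**Lemma 3.3.** Suppose the sketches succeed. Then $0\preceq\Delta\preceq L^{-1}$ and
$$\mathcal E\big((I-\Delta L)E\big)\le(1-1/q)\,\mathcal E(E),\qquad q=2^{14}k^2(s+1)^2 .$$

*Proof.* If $Y=0$ then $E=0$, and there is nothing to prove. Write $\mathcal E=\mathcal E(E)$.

*Upper bound.* The matrix $D_\ell-K_\ell$ is symmetric and dominant, so $K_\ell\preceq D_\ell$. Thus $\|L^{1/2}\Phi_\ell D_\ell^{-1/2}\|_2\le1$, which gives $\Phi_\ell D_\ell^{-1}\Phi_\ell^\top\preceq L^{-1}$. Averaging over $\ell$ gives $\Delta\preceq L^{-1}$.

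*Energy of the hats.* Every retained hat vanishes at $Y_0=0$. By Lemma 3.2(2) and Fact 2.1,
$$\sum_{a,b}|(K_\ell)_{ab}|\le\sum_{i<j}w_{ij}\Big(\sum_a|(\Phi_\ell)_{ia}-(\Phi_\ell)_{ja}|\Big)^2\le\frac{4k}{h_\ell^2}\mathcal E(Y)\le\frac{16k}{h_\ell^2}\mathcal E .$$
Therefore
$$\operatorname{tr}D_\ell\le64k\,\mathcal E/h_\ell^2. \tag{3.1}$$

*Reconstruction of $E$.* Call $a$ *active* at level $\ell$ if $\phi_a(Y_i/h_\ell)>0$ for some $i\in\{0,\dots,n\}$. Choose one such index $i(a)$, taking $i(0)=0$, and put $g_\ell(a)=E_{i(a)}$. By Lemma 3.2(1) and Fact 2.1,
$$\phi_a(Y_i/h_\ell)>0\quad\Longrightarrow\quad\|E_i-g_\ell(a)\|_2\le2\|Y_i-Y_{i(a)}\|_2\le4\sqrt k\,h_\ell. \tag{3.2}$$
Define $E^{(\ell)}$ by its rows, $E^{(\ell)}_i=\sum_a\phi_a(Y_i/h_\ell)g_\ell(a)$.

For $\ell<s$ and active $a$, put
$$c_\ell(a)=g_\ell(a)-\sum_b\phi_b(a/2)\,g_{\ell+1}(b).$$
If $\phi_b(a/2)>0$, then Lemma 3.2(3) gives $\phi_b(Y_{i(a)}/h_{\ell+1})>0$. So $b$ is active at level $\ell+1$, and (3.2) at that level gives $\|c_\ell(a)\|_2\le8\sqrt k\,h_\ell$. At the top level put $c_s(a)=g_s(a)$, which has norm at most $2h_s$.

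At every level $c_\ell(0)=0$. Let $C_\ell$ have rows $c_\ell(a)$ for the active $a\neq0$. Lemma 3.2(3) gives $E^{(\ell)}-E^{(\ell+1)}=\Phi_\ell C_\ell$, and also $E^{(s)}=\Phi_sC_s$. Together with (3.1), this yields
$$E^{(0)}=\sum_{\ell=0}^s\Phi_\ell C_\ell,\qquad\sum_{\ell=0}^s\|D_\ell^{1/2}C_\ell\|_{\rm Fr}^2\le2^{12}k^2(s+1)\,\mathcal E. \tag{3.3}$$

By (3.2) and $L\preceq I$, we have $\mathcal E(E-E^{(0)})\le16nkh_0^2$. On the other hand, $\mathcal E\ge\mu\max_i\|E_i\|_2^2\ge\mu h_s^2/4$. The choice of $s$ therefore gives $\mathcal E(E-E^{(0)})\le\mathcal E/4$. By Cauchy–Schwarz, $\operatorname{tr}(E^\top LE^{(0)})\ge\mathcal E/2$.

*Progress.* Let
$$\Gamma=\operatorname{tr}(E^\top L\Delta LE)=\frac1{s+1}\sum_\ell\|D_\ell^{-1/2}\Phi_\ell^\top LE\|_{\rm Fr}^2 .$$
By (3.3) and Cauchy–Schwarz,
$$\frac{\mathcal E}2\le\sum_\ell\operatorname{tr}(E^\top L\Phi_\ell C_\ell)\le\sqrt{(s+1)\Gamma}\,\sqrt{2^{12}k^2(s+1)\mathcal E}.$$
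Hence $\Gamma\ge\mathcal E/q$. Finally, $\Delta L\Delta\preceq\Delta$, so $\mathcal E((I-\Delta L)E)\le\mathcal E-2\Gamma+\Gamma=\mathcal E-\Gamma$. ∎

### 3.3 Building the Preconditioner

*Proof of Theorem 3.1.* Let $\tau=\lceil q\ln(4n/\mu)\rceil$. Start from $E_0=I$, and for $t=1,\dots,\tau$ set
$$\Delta_t=\mathrm{Correction}(L,E_{t-1}),\qquad E_t=(I-\Delta_tL)E_{t-1}.$$
Return the sparse factor $\Psi$ of $\sum_t\Delta_t$. Applying $E_t$ takes $t$ products and $\widetilde O(n)$ operations, so the total cost is as claimed.

Since $\mathcal E(E_0)\le n$, Lemma 3.3 gives $\mathcal E(E_\tau)\le\mu/4$. Hence $\|L^{1/2}E_\tau L^{-1/2}\|_2\le1/2$.

Put $B_t=L^{1/2}\Delta_tL^{1/2}$, so that $0\preceq B_t\preceq I$. Telescoping gives
$$I-L^{1/2}E_\tau L^{-1/2}=\sum_t(I-B_\tau)\cdots(I-B_{t+1})B_t .$$
Therefore, for every $x$,
$$\tfrac12\|x\|_2\le\sum_t\|B_tx\|_2\le\Big(\tau\sum_tx^\top B_tx\Big)^{1/2}.$$
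Thus $I/(4\tau)\preceq\sum_tB_t\preceq\tau I$, which is the claim. ∎

## 4 Solving Directed Laplacian Systems

Our main result is the following.

**Theorem 4.1.** Let $M$ be an $n\times n$ dominant Z-matrix, accessed through products with $M$ and $M^\top$. Suppose we are given $\kappa\ge\kappa(M)$, a vector $b\in\operatorname{im}(M)$, and $\epsilon,\delta\in(0,1/2]$. With probability $1-\delta$ we can compute $x$ satisfying $\|Mx-b\|_2\le\epsilon\|b\|_2$, using
$$\log^{O(1)}(n\kappa/\delta)\,\log(1/\epsilon)$$
products and $n$ times as many operations.

The same holds for any dominant $M$ if products with $P$ and $P^\top$ are also available, where $P$ is the matrix of positive off-diagonal entries of $M$.

We first normalize, assuming $M\ne0$. For a random sign vector $g$, the Paley–Zygmund inequality applied to a top right singular vector gives $\|Mg\|_2\ge\|M\|_2/2$ with probability at least $3/16$. Always $\|Mg\|_2\le\sqrt n\|M\|_2$. Divide $M$ and $b$ by twice the largest of $O(\log(1/\delta))$ such values, and replace $\kappa$ by $2\sqrt n\kappa$. We may then assume
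$$\|M\|_2\le1,\qquad\|M^+\|_2\le\kappa. \tag{4.1}$$
This preserves dominance and stability.

### 4.1 Preconditioned Richardson Iteration

Call an implicit matrix $Y$ a *solver* for $A$ if $\|I-YA\|_2\le1/2$.

**Lemma 4.2.** Let $\|\cdot\|$ be an induced matrix norm with $\|X\|_2\le\beta\|X\|$ for all $X$. Suppose $\|I-YA\|\le1-1/q$. Then $Y_N=\sum_{i<N}(I-YA)^iY$ satisfies
$$\|I-Y_NA\|_2\le\beta e^{-N/q},\qquad\|Y_N-A^{-1}\|_2\le\beta e^{-N/q}\|A^{-1}\|_2 .$$
It can be applied with $O(N)$ multiplications by $Y$ and $A$.

*Proof.* We have $I-Y_NA=(I-YA)^N$. ∎

In particular, a solver yields an approximate inverse of any inverse polynomial accuracy with logarithmic overhead. In the next two lemmas, $M$ is $(C,\omega)$-stable and $\|M\|_2\le1$.

**Lemma 4.3 (Nearby Shifts).** If $s\ge2$, then $I/s$ is a solver for $M+sI$. If $(1-\frac1{2C})s'\le s\le s'\le4$, then a solver for $M+s'I$ yields one for $M+sI$. The overhead is polylogarithmic in $n,C,\omega$ and $1/s$.

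*Proof.* The first claim is immediate. For the second, Lemma 4.2 gives $Y$ with $\|Y-R_{s'}\|_2\le1/(20\omega\sqrt n)$. Then
$$I-Y(M+sI)=(1-s/s')W_{s'}+(R_{s'}-Y)(M+sI)$$
has $*$-norm at most $1/2+1/4$. Apply Lemma 4.2 again. ∎

**Lemma 4.4 (Removing the Shift).** Assume (4.1) and let $\lambda=1/(8C\omega\kappa\sqrt n)$. Then
$$\|W_\lambda r\|_2\le\|r\|_2/4\qquad\text{for all }r\in\operatorname{im}(M).$$
Given a solver for $M+\lambda I$ and $b\in\operatorname{im}(M)$, we can find $x$ with $\|Mx-b\|_2\le\epsilon\|b\|_2$ using $O(\log(1/\lambda)\log(1/\epsilon))$ solver calls and products.

*Proof.* Write $r=My$ with $\|y\|_2\le\kappa\|r\|_2$. Then $W_\lambda r=\lambda(I-W_\lambda)y$. Its norm is at most $\lambda(1+C\omega\sqrt n)\kappa\|r\|_2\le\|r\|_2/4$.

Use Lemma 4.2 to get $Y$ with $\|Y-R_\lambda\|_2\le1/4$. Since $r-MR_\lambda r=W_\lambda r$, we have $\|r-MYr\|_2\le\|r\|_2/2$. The new residual again lies in $\operatorname{im}(M)$. So the iteration $x\leftarrow x+Y(b-Mx)$, started at $0$, halves the residual at each step. ∎

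### 4.2 Symmetrizing by Resolvents

**Lemma 4.5.** Let $U_A\succeq\gamma I$ with $\gamma>0$. Put $t_j=2^j\gamma$ for $0\le j\le J$, where $t_J\ge\|A\|_2$. Define
$$V_j=t_j(A+t_jI)^{-1},\qquad T_j=I-V_j,\qquad H=\sum_{j=0}^Jt_jU_{T_j}.$$
Then $(\gamma/4)I\preceq H\preceq2t_JI$, and all singular values of $H^{-1/2}AH^{-1/2}$ lie in $\big[\frac1{3(J+1)^2},\,5\big]$.

*Proof.* All the matrices $A,V_j,T_j$ commute. Since $U_A\succeq\gamma I$, we have $\|V_j\|_2\le1$ and $\|A^{-1}\|_2\le1/\gamma$. The matrix $T_0^{-1}=I+\gamma A^{-1}$ therefore has norm at most 2.

If $y=(A+t_jI)z$, then $T_jy=Az$. Hence
$$y^\top T_jy=\|Az\|_2^2+t_jz^\top Az\ge\|T_jy\|_2^2 .$$
The same argument applies to $A^\top$. Define
$$a(y)^2=\sum_jt_j\|T_jy\|_2^2,\qquad b(y)^2=\sum_jt_j\|T_j^\top y\|_2^2 .$$
We have shown that $\|T_j\|_2\le1$ and
$$a(y)\le\|y\|_H,\qquad b(y)\le\|y\|_H. \tag{4.2}$$
The bounds on $H$ follow, using $a(y)^2\ge\gamma\|T_0y\|_2^2\ge\gamma\|y\|_2^2/4$.

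Next we use three identities, each verified by clearing denominators:
$$t_0T_0=t_0T_0(T_0^{-1})T_0,\qquad t_iT_i-t_{i-1}T_{i-1}=t_{i-1}T_iT_{i-1},\qquad A-t_JT_J=T_J(A+t_JI)T_J .$$
Summing them and applying Cauchy–Schwarz gives, for every $j$,
$$|x^\top t_jT_jy|\le3\,b(x)a(y),\qquad|x^\top Ay|\le5\,b(x)a(y). \tag{4.3}$$
The second inequality and (4.2) give the upper bound on the singular values.

Summing the first inequality over $j$ with $x=y$ gives $\|y\|_H^2\le3(J+1)b(y)\|y\|_H$. Thus $\|y\|_H\le3(J+1)b(y)$.

The contraction $V_j^\top$ commutes with every $T_i^\top$, so it does not increase $b$. Therefore
$$\|V_j^\top z\|_H\le3(J+1)b(z)\le3(J+1)\|z\|_H .$$
Finally, $t_jT_j=V_jA$, and so
$$\|z\|_H^2=\sum_j(V_j^\top z)^\top Az\le3(J+1)^2\|z\|_H\|Az\|_{H^{-1}} .$$
This is the lower bound. ∎

### 4.3 The Complete Solver

**Lemma 4.6.** Let $M$ be a dominant Z-matrix with $\|M\|_2\le1$, and let $0<\lambda<2$. With probability $1-\delta$ we can construct a solver for $M+\lambda I$. Its construction and each application take $\widetilde O(1)$ products and $\widetilde O(n)$ operations.

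*Proof.* We describe one stage. It assumes solvers for the shifts $2\lambda,4\lambda,\dots$; those at least 2 are supplied by Lemma 4.3. By Lemmas 4.2 and 4.3, we can then apply $R_s$ and $R_s^\top$ for any $s\ge\lambda$, to accuracy $(\lambda/n)^{O(1)}$, with $\widetilde O(1)$ calls to these solvers.

*Step 1: scaling.* Compute $v\approx R_\lambda\mathbf 1$ and $u\approx R_\lambda^\top\mathbf 1$ accurately enough that all entries of $(M+\lambda I)v$ and $(M+\lambda I)^\top u$ lie in $[1/2,3/2]$.

The matrix $R_\lambda$ is nonnegative, with row and column sums at most $n/\lambda$. So $0\le u,v\le(2n/\lambda)\mathbf 1$. Since $M+\lambda I$ is a Z-matrix with diagonal at most 3, we also have $u,v\ge\mathbf 1/6$. With entrywise operations on vectors, put
$$D=\operatorname{diag}(\sqrt{u/v}),\qquad w=\sqrt{uv},\qquad\Omega=\operatorname{diag}(w),\qquad A=D(M+\lambda I)D^{-1}.$$

For $\gamma=\lambda/(4n)$, we get
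$$Aw=D(M+\lambda I)v\ge\frac{w}{2v}\ge\gamma w,$$
and likewise $A^\top w\ge\gamma w$. Thus $\Omega(U_A-\gamma I)\Omega$ is a symmetric Z-matrix with nonnegative row sums. It is positive semidefinite, so $U_A\succeq\gamma I$. Also $\|A\|_2\le36n/\lambda$. Hence Lemma 4.5 applies with $J=\widetilde O(1)$.

*Step 2: an undirected Laplacian.* Each $V_j=t_jDR_{\lambda+t_j}D^{-1}$ is nonnegative. From $(A+t_jI)w\ge t_jw$ we get $V_jw\le w$, and similarly $V_j^\top w\le w$. Therefore $L_0=\Omega H\Omega$ is SDDM. By Lemma 4.5, its eigenvalues lie between known bounds that are polynomial in $n/\lambda$ and its reciprocal.

Choose an inverse polynomial $\zeta\le\lambda_{\min}(L_0)/(3n)$. Replace the resolvents in $L_0$ by accurate implicit approximations and symmetrize. This gives a fixed symmetric implicit matrix $\widehat L$ with $\|\widehat L-L_0\|_2\le\zeta$. Set
$$L=\widehat L+\zeta(2nI-\mathbf 1\mathbf 1^\top).$$
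Every entry of $\widehat L-L_0$ is at most $\zeta$ in absolute value. So $L$ has nonpositive off-diagonal entries and nonnegative row sums. Moreover $L_0\preceq L\preceq2L_0$. Thus $L$ is exactly SDDM, and we can multiply by it.

*Step 3: preconditioning.* Apply Theorem 3.1 to a scalar multiple of $L$ and undo the scaling. Put $Z=\Omega\Psi\Psi^\top\Omega$. Then
$$\frac1{8\tau}H^{-1}\preceq Z\preceq\tau H^{-1}.$$
By Lemma 4.5, the singular values of $K=Z^{1/2}AZ^{1/2}$ lie in $[1/(24\tau(J+1)^2),\,5\tau]$.

Let $Y=(5\tau)^{-2}D^{-1}ZA^\top ZD$. Then
$$I-Y(M+\lambda I)=D^{-1}Z^{1/2}\big(I-(5\tau)^{-2}K^\top K\big)Z^{-1/2}D .$$
In the norm $x\mapsto\|Z^{-1/2}Dx\|_2$, this is a contraction by $1-1/q$, where $q=(120\tau^2(J+1)^2)^2$. That norm is within a polynomial factor of the Euclidean norm. Lemma 4.2 now gives the solver.

*Cost.* The new solver involves only $M$, $M^\top$, diagonal matrices and the stored matrix $\Psi$. It does not call earlier solvers. Its cost is therefore bounded by one fixed polylogarithm at every stage. Each stage makes $\widetilde O(1)$ calls to earlier solvers. We run the $\widetilde O(1)$ stages in decreasing order of the shift. ∎

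*Proof of Theorem 4.1.* For Z-matrices, combine Lemmas 4.6 and 4.4 with $C=\omega=1$.

For general signs, use Gremban's doubling [Gre96]:
$$\widehat M=\begin{pmatrix}M-P&-P\\-P&M-P\end{pmatrix},\qquad Q=\frac1{\sqrt2}\begin{pmatrix}I\\-I\end{pmatrix}.$$
The matrix $\widehat M$ is a dominant Z-matrix of norm at most $4\sqrt n$, and $\widehat MQ=QM$. After rescaling, Lemma 4.6 gives a solver $Y$ for $\widehat M+\lambda I$. Since
$$I-Q^\top YQ(M+\lambda I)=Q^\top\big(I-Y(\widehat M+\lambda I)\big)Q,$$
the matrix $Q^\top YQ$ is a solver for $M+\lambda I$. Apply Lemma 4.4 to $M$. ∎

**Corollary 4.7.** Let $\Pi$ be the transition matrix of an irreducible Markov chain, and suppose $\kappa\ge\kappa(I-\Pi^\top)$ is given. With probability $1-\delta$, we can compute its stationary distribution $\pi$ to $\ell_2$ error $\epsilon\le1/2$. This takes $\widetilde O(\log^2(1/\epsilon))$ products with $\Pi$ and $\Pi^\top$, and $n$ times as many operations.

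*Proof.* Normalize $M=I-\Pi^\top$ and let $W=W_\lambda$ be as in Lemma 4.4. Then $W\pi=\pi$ and $\|W\|_1\le1$. Also $W$ preserves $\operatorname{im}(M)=\mathbf 1^\perp$.

For $z=\mathbf 1/n$ and $N=\lceil\log_2(4/\epsilon)\rceil$, Lemma 4.4 gives $\|W^Nz-\pi\|_2\le\epsilon/2$. Replace $W$ by an approximation with error $\epsilon/(4N)$ in the $\ell_1$ operator norm, obtained from Lemmas 4.6 and 4.2. This changes $W^Nz$ by at most $\epsilon/2$. ∎

## 5 Solving Stable Systems

**Theorem 5.1.** Let $M$ be $(C,\omega)$-stable, accessed through products with $M$ and $M^\top$. Suppose we are given $C$, $\omega$, $\kappa\ge\kappa(M)$, a vector $b\in\operatorname{im}(M)$, and $\epsilon,\delta\in(0,1/2]$. With probability $1-\delta$ we can compute $x$ satisfying $\|Mx-b\|_2\le\epsilon\|b\|_2$, using
$$(C\log(2/\delta))^{O(1)}\,2^{O(\sqrt{\log(n\omega\kappa)})}\log(1/\epsilon)$$
products and $n$ times as many operations.

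The theorem applies to the following matrices.

- All dominant matrices, without access to $P$.
- $I-A$, when all powers of $A$ have $\ell_\infty$ norm at most $C$, or all have $\ell_1$ norm at most $C$. Indeed, $W_s$ is then a convex combination of those powers.
- $VM_0V^{-1}$, when $M_0$ is row-dominant and $V$ is an unknown, possibly dense, matrix with $\|V\|_\infty\|V^{-1}\|_\infty\le C$.

Every positive definite matrix is $(\sqrt n,1)$-stable, so by [BHSW20] some polynomial dependence on $C$ is necessary.

### 5.1 Approximating the Resolvents

Our tool is the following result, proved in Appendix A.

**Theorem 5.2.** Let $A$ have at most $n$ rows and columns. Suppose we are given $R\ge\|A\|_\infty$, $Q\ge\|A\|_1$ and $\eta\in(0,1)$. Put $N=(\log(n/\delta)/\eta)^{O(1)}$.

With $N$ multiplications by $A$ and $A^\top$, and $nN$ operations, we can construct an implicit matrix $\widetilde A$ such that $\|\widetilde A-A\|_2\le\eta\sqrt{RQ}$ with probability $1-\delta$. Applying $\widetilde A$ takes $nN$ operations and no multiplications by $A$ or $A^\top$.

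For a positive diagonal $D$, write $\|X\|_{(D)}=\|DXD^{-1}\|_2$.

**Lemma 5.3.** Let $A_0,\dots,A_k$ be implicit matrices, and let $F=\sum_j|A_j|$ satisfy $\|F\|_*\le\beta$ for a given $\beta\ge1$. Let $\eta\in(0,1)$. With probability $1-\delta$, we can compute $D$ with $\kappa(D)\le2n\omega$ and implicit matrices $\widetilde A_j$ such that
$$\|A_j\|_{(D)}\le8\beta,\qquad\|\widetilde A_j-A_j\|_{(D)}\le\eta .$$
The costs are as in Theorem 5.2, with $N$ polynomial in $k$, $\beta/\eta$ and $\log(n\omega/\delta)$.

*Proof.* Start with $v_0=\mathbf 1$. By Fact 2.2 applied to each $A_j$, compute $v_{t+1}$ with
$$Fv_t\le8\beta v_{t+1}\le4Fv_t .$$
Then $v_t\le(F/2\beta)^t\mathbf 1\le2^{-t}n\omega\mathbf 1$. So $v_T\le v_0$ for $T=\lceil\log_2(n\omega)\rceil+1$. The vector $v=\sum_{t<T}v_t$ thus has entries in $[1,2n\omega]$ and satisfies $Fv\le8\beta v$. Compute $u$ in the same way for $F^\top$.

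Put $D=\operatorname{diag}(\sqrt{u/v})$, $w=\sqrt{uv}$ and $A_j'=DA_jD^{-1}$. Then $|A_j'|w\le8\beta w$ and $|A_j'|^\top w\le8\beta w$. The Schur test gives the first claim.

Group the indices by $\lfloor\log_2w_i\rfloor$. The block of $A_j'$ with row group $a$ and column group $b$ has absolute row sums at most $16\beta2^{a-b}$ and absolute column sums at most $16\beta2^{b-a}$. Apply Theorem 5.2 to each of the $O(\log^2(n\omega))$ blocks, dividing the error $\eta$ equally among them. Add the results and undo the scaling. ∎

### 5.2 The Recursive Solver

**Lemma 5.4.** Let $\mu_0>\dots>\mu_k>0$ have consecutive ratios at most $\rho$. Fix an induced norm in which every $\|W_{\mu_j}\|\le B$, where $B\ge1$, and put $\eta=(6\rho B^2)^{-2}$. Suppose
$$\|\widetilde W_j-W_{\mu_j}\|\le\eta\ \text{ for all }j,\qquad\|I-Z_0(M+\mu_0I)\|\le\eta .$$
Define
$$\widetilde G_j=I+(\mu_{j-1}/\mu_j-1)\widetilde W_j,\qquad Y_j=\widetilde G_jZ_{j-1},\qquad Z_j=\big(2I-Y_j(M+\mu_jI)\big)Y_j .$$
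Then $\|I-Z_j(M+\mu_jI)\|\le\eta$ for every $j$.

*Proof.* Let
$$G_j=I+(\mu_{j-1}/\mu_j-1)W_{\mu_j}=(M+\mu_{j-1}I)R_{\mu_j}.$$
Its inverse is $I-(1-\mu_j/\mu_{j-1})W_{\mu_{j-1}}$. Hence $\|G_j^{-1}\|\le2B$, $\|\widetilde G_j\|\le2\rho B$ and $\|\widetilde G_j-G_j\|\le\rho\eta$.

Write $E_j=I-Z_j(M+\mu_jI)$. Then
$$I-Y_j(M+\mu_jI)=(G_j-\widetilde G_j)G_j^{-1}+\widetilde G_jE_{j-1}G_j^{-1}.$$
By induction, this has norm at most $6\rho B^2\eta=\sqrt\eta$. Its square is $E_j$. ∎

*Proof of Theorem 5.1.* Normalize as in (4.1), and take $\lambda$ from Lemma 4.4. Let
$$g=\lceil2C\rceil,\qquad T=g\lceil\log_2(2/\lambda)\rceil,\qquad\lambda_t=\lambda2^{(T-t)/g}.$$
Then $\lambda_0\in[2,4)$ and $\lambda_T=\lambda$, and Lemma 4.3 applies to consecutive shifts. Set
$$r=\big\lceil\sqrt{\log_2(4/\lambda)}\big\rceil,\qquad\rho=2^r,\qquad\beta=2C(r+1),\qquad B=9\beta,$$
and take $\eta$ from Lemma 5.4. We construct solvers for $\lambda_1,\dots,\lambda_T$ in order.

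At stage $t$, choose a subsequence $\mu_0=\lambda_0>\dots>\mu_k=\lambda_t$ with $k\le r$ and consecutive ratios at most $\rho$. We have solvers for the earlier shifts, and Lemma 4.3 gives a temporary one for $\lambda_t$. Use them to form implicit matrices $A_j$ with
$$\|A_j-W_{\mu_j}\|_2\le\eta/(4n\omega).$$
Then $\|A_j\|_*\le2C$, so Lemma 5.3 applies with accuracy $\eta/2$. In the resulting norm $\|\cdot\|_{(D)}$, we have $\|W_{\mu_j}\|\le B$ and $\|\widetilde A_j-W_{\mu_j}\|\le\eta$.

Obtain $Z_0$ by applying Lemma 4.2 to $I/\mu_0$. Lemma 5.4 gives $Z_k$, and Lemma 4.2 turns it into a solver for $M+\lambda_tI$.

Each $Z_j$ calls $Z_{j-1}$ twice, and none calls a solver from an earlier stage. An application therefore costs $2^r(\rho C\log(n\omega/(\lambda\delta)))^{O(1)}$ products and $n$ times as many operations. Each of the $T$ stages makes $(\rho C\log(n\omega/(\lambda\delta)))^{O(1)}$ calls to earlier solvers. Substituting the value of $\lambda$ and applying Lemma 4.4 proves the theorem. ∎

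## A Entrywise Sampling from Products

We prove Theorem 5.2 by combining row and column sampling, as in [DKM06], with hashing for large entries, as in [CCF02].

The matrix Bernstein inequality [Tro12, Theorem 1.6] states the following. For independent mean-zero $d\times d$ matrices $X_i$ of norm at most $\varrho$,
$$\Pr\Big[\Big\|\sum_iX_i\Big\|_2\ge\theta\Big]\le2d\exp\Big(-\frac{\theta^2/2}{\sigma^2+\varrho\theta/3}\Big),$$
where $\sigma^2$ is the larger of $\|\sum_i\mathbb EX_iX_i^\top\|_2$ and $\|\sum_i\mathbb EX_i^\top X_i\|_2$.

Let $\theta<1$, and let $s$ be a large constant times $\theta^{-2}\log(n/(\delta\theta))$. Suppose $F$ has at most $2n$ rows, $\|F\|_2^2\le3$, and squared column norms at most $\nu$. Put each column in a set $S$ independently with probability $q\ge\min\{1,s\nu/10\}$. Bernstein's inequality with $\varrho=\nu/q$ and $\sigma^2\le3\nu/q$ shows that, with high probability,
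$$\|q^{-1}F_{:,S}F_{:,S}^\top-FF^\top\|_2\le\theta. \tag{A.1}$$
The case $q=1$ is trivial. Here and below, "with high probability" means with failure probability $(\delta\theta/n)^c$ for a large constant $c$.

*Proof of Theorem 5.2.* Scale $A$ so that $RQ=1$. Then $\|A\|_2\le1$, and all entries are at most 1 in absolute value.

*Splitting by magnitude.* Let $h_\alpha$ be the odd function that is $0$ on $[0,\alpha]$, equals $z$ for $z\ge2\alpha$, and is linear in between. Put $f_\alpha=h_\alpha-h_{2\alpha}$. This function is 2-Lipschitz, vanishes on $[-\alpha,\alpha]$, and satisfies $|f_\alpha(z)|\le\min\{|z|,2\alpha\}$.

Let $K=\lceil\log_2(2n/\eta)\rceil$, and apply $f_\alpha$ entrywise. The sum of $f_\alpha(A)$ over $\alpha=2^{-1},\dots,2^{-K}$ differs from $A$ by at most $2^{-K}$ in each entry. So it differs by at most $\eta/2$ in norm. It suffices to approximate each $B=f_\alpha(A)$ within $\eta'=\eta/(2K)$.

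Fix $\alpha$ and put
$$t=\lceil4/\eta'^2\rceil,\qquad\theta=\eta'/(400t^2),\qquad\bar A_{ij}=\min\{|A_{ij}|,\alpha\}.$$
Note that $\|B\|_2\le1$ and $|B_{ij}|\le2\bar A_{ij}$.

*Sampling.* Independently choose a set $T$ of rows at rate $p=\min\{1,s\alpha R\}$ and a set $S$ of columns at rate $q=\min\{1,s\alpha Q\}$. By Chernoff bounds, with high probability every row $i$ and column $j$ satisfy
$$\sum_{j'\in S}\bar A_{ij'}\le2qR\le2s\alpha,\qquad\sum_{i'\in T}\bar A_{i'j}\le2pQ\le2s\alpha. \tag{A.2}$$
Define
$$X=q^{-1/2}B_{:,S},\qquad Y=p^{-1/2}B_{T,:},\qquad Z=(pq)^{-1/2}B_{T,S}.$$

The rows of $B$ have squared norm at most $2\alpha R$, so (A.1) gives $\|Y^\top Y-B^\top B\|_2\le\theta$. Now condition on $T$, and let $F$ be $B$ stacked above $Y$. Then $\|F\|_2^2\le3$. By (A.2), its squared column norms are at most $2\alpha Q+8\alpha Q$. So (A.1) gives
$$\|XX^\top-BB^\top\|_2\le\theta,\qquad\|XZ^\top-BY^\top\|_2\le\theta,\qquad\|X\|_2,\|Y\|_2,\|Z\|_2\le2 .$$
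It follows that $\|XZ^\top Y-BB^\top B\|_2\le3\theta$.

*Recovering the samples.* Hash $S$ uniformly into $\lceil20s/\theta\rceil$ buckets. Multiply $A$ by the indicator of each bucket. For each bit position, also multiply by the indicator of those indices in the bucket that have that bit set.

Fix a row $i$ and a column $j\in S$. By (A.2) and Markov's inequality, with probability at least $0.9$ the values $\bar A_{ij'}$ of the other columns in $j$'s bucket sum to less than $\theta\alpha$. In that event none of them was truncated. So the bucket sum in row $i$ is within $\theta\alpha$ of $A_{ij}$. If moreover $|A_{ij}|\ge\alpha$, then comparing the absolute values of the bit sums with $\alpha/2$ reveals $j$.

Repeat this $O(\log(n/(\delta\theta)))$ times. In each row, collect the decoded indices that lie in $S$, and estimate their entries by the medians of their bucket sums. With high probability, the following hold for all pairs $(i,j)$ with $j\in S$: the median is accurate to $\theta\alpha$, and $j$ is collected if $|A_{ij}|\ge\alpha$.

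Apply $f_\alpha$ to the estimates, and set all other entries to zero. The resulting error in $B_{ij}$ is zero if $|A_{ij}|\le\alpha/2$, and at most $2\theta\alpha$ otherwise. Hence it is at most $4\theta\bar A_{ij}$. Recover the rows in $T$ in the same way from $A^\top$.

By (A.2) and the Schur test, the resulting sparse matrices $\widehat X,\widehat Y,\widehat Z$ are each within $8\theta$ of $X,Y,Z$ in norm. Therefore
$$\|\widehat X\widehat X^\top-BB^\top\|_2\le41\theta,\qquad\|\widehat X\widehat Z^\top\widehat Y-BB^\top B\|_2\le155\theta .$$
In particular, $\|I-\widehat X\widehat X^\top\|_2\le1$.

*Reconstruction.* Return
$$\widetilde B=\sum_{k=0}^{t-1}(I-\widehat X\widehat X^\top)^k\,\widehat X\widehat Z^\top\widehat Y .$$
Its $k$th term is within $(155+41k)\theta$ of $(I-BB^\top)^kBB^\top B$. The latter terms sum to $B-(I-BB^\top)^tB$. Since $\sigma(1-\sigma^2)^t\le t^{-1/2}$ on $[0,1]$,
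$$\|\widetilde B-B\|_2\le200t^2\theta+t^{-1/2}\le\eta' .$$
The numbers of buckets, repetitions, magnitudes and terms are all polynomial in $\log(n/\delta)/\eta$. This gives the stated costs. ∎
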